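# A Short Proof of Global Stability for Decentralized Control of a Multiaccess Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*—A short proof is given of Hajek's theorem that the ordinary differential equation associated with a class of transmission control strategies has a globally asymptotically stable equilibrium among positive transmission probabilities. In these strategies, each station compares a common decreasing feedback signal with a strictly increasing function of its own probability. The proof examines one point of the limit set, at which the feedback is smallest, and shows that the limit set contains no other point. No Lyapunov function, invariant region, or invariance principle is needed. The upper constraints on the probabilities may be active at equilibrium, and the feedback need only be nonincreasing and positive at the origin.

## I. INTRODUCTION

Stations that share an ALOHA channel can regulate their traffic by making small corrections to their transmission probabilities after each slot. Hajek and van Loon [8] studied multiplicative rules of this kind. Hajek [7] then considered a fixed population of busy stations, each adjusting a probability of its own. For small step sizes, stochastic approximation theory [11] relates such a system to an ordinary differential equation (ODE) constrained to a box. The main theorem of [7], its Proposition 1, asserts that this ODE has a globally asymptotically stable equilibrium among the positive probability vectors.

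The proof in [7] has four stages. The equilibrium is constructed first. Two regions are then shown to be invariant, after a perturbation that gives certain derivatives strict signs. Next, Dini derivatives are used to show that the difference between a maximum and a minimum decreases on the intersection of the regions. Finally, trajectories are divided into three classes, the last of which is handled by an invariance principle. As printed, the last two stages do not cover all equilibria on the upper boundary of the box (see Section III, Example 2).

Closely related equations arise in the study of competition. The closest earlier result that we know is due to Grossberg [6], who proved convergence theorems for systems $\dot x_j=a_j(x)[b_j(x_j)-c(x)]$ with $c$ monotone. He allows nonmonotone $b_j$, has no reflecting boundary, and argues by following the changes in the index that maximizes $b_j-c$. Grognard, Mazenc, and Rapaport [5] and Lobry and Mazenc [12] constructed Lyapunov functions for models of competition for one resource. Recently Ghosh [4] constructed one for best-response dynamics in which players interact through the sum of their actions.

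Another established method bounds the limit set from both sides, using the upper and lower limits of the coupling variables; see, for example, Kozlov *et al.* [10] and Gelastopoulos [3]. For the present equation those two bounds need not meet. We use only the lower bound, and we apply it at a suitably chosen point of the limit set. The point is chosen so that no other limit point lies above it. A short step backward in time then shows that every limit point lies above it. Convergence follows at once, as do the existence, positivity, and uniqueness of the equilibrium.

The ingredients are familiar. The functions $g_j$ below, and the observation that moving all coordinates in one direction moves the feedback in the other, are used in [7]. Our Lemma 1 is a comparison estimate of the kind just described. Our Lemma 2 is an elementary form of the backward invariance of limit sets, and its use at an extremal point is in the spirit of the fluctuation lemma of Hirsch, Hanisch, and Gabriel [9]. The passage from uniform attraction to stability is classical [1]. Our contribution is the one-sided argument that combines them.

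The theorem is stated and proved in Section II. Two examples are given in Section III.

## II. STABILITY UNDER COMMON FEEDBACK

Fix positive numbers $\Delta_1,\dots,\Delta_N$ and $\alpha$, and an exponent $r\ge 1$. Let

$$
\Omega=\prod_{j=1}^N(0,\Delta_j],\qquad \bar\Omega=\prod_{j=1}^N[0,\Delta_j].
$$

Inequalities between vectors are understood coordinatewise, and $|\cdot|$ is the Euclidean norm. When the vector of transmission probabilities is $x\in\bar\Omega$, the mean drift of station $j$ is

$$
\bar G_j(x)=x_j^{\,r}\bigl(\phi(x)-\alpha A_j(x_j)\bigr). \tag{2.1}
$$

We impose the following conditions.

- C.1) $\phi$ is continuous on $\bar\Omega$, $\phi(0)>0$, and $\phi(y)\le\phi(x)$ whenever $y\ge x$.
- C.2) Each $A_j$ is continuous and strictly increasing on $[0,\Delta_j]$, and $A_j(0)=0$.
- C.3) $\bar G$ is locally Lipschitz on $\Omega$.

These follow from the hypotheses of [7, Proposition 1], where $\phi$ is strictly decreasing and $\phi$ and the $A_j$ are continuously differentiable.

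A *trajectory* is a locally absolutely continuous function $f:[0,\infty)\to\Omega$ such that, for each $j$ and almost every $t$,

$$
\dot f_j=\bar G_j(f)+v_j,\qquad v_j\le 0,\qquad v_j(\Delta_j-f_j)=0. \tag{2.2}
$$

This is the ODE (2.3′) of [7]. The term $v_j$ keeps $f_j$ from exceeding $\Delta_j$.

Choose $C>0$ so that $|\bar G(x)|\le C$ and $|\bar G_j(x)|\le Cx_j$ on $\bar\Omega$. Since $\dot f_j=0$ almost everywhere on the set where $f_j=\Delta_j$, we have $|\dot f_j|\le|\bar G_j(f)|$ almost everywhere. Hence

$$
|f(t)-f(s)|\le C|t-s|,\qquad f_j(t)\ge f_j(0)e^{-Ct}. \tag{2.3}
$$

As in [7], there is a unique trajectory from each point of $\Omega$. Indeed, the projected ODE for a Lipschitz vector field on a compact box has a unique solution for all $t\ge0$ from each initial point [2]. We may apply this on $\prod_j[\eta,\Delta_j]$, and by (2.3) the lower faces are not reached in a given finite time if $\eta>0$ is small enough.

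*Proposition 1:* Under Conditions C.1)–C.3), there is a unique point $f^*\in\Omega$ to which every trajectory converges. The convergence is uniform over initial points in any compact subset of $\Omega$. The point $f^*$ is the only equilibrium in $\Omega$, and it is stable in the sense of Lyapunov. Thus it is globally asymptotically stable in $\Omega$.

For real $\theta$, define $g(\theta)\in\bar\Omega$ by

$$
g_j(\theta)=
\begin{cases}
0, & \theta\le 0,\\
A_j^{-1}(\theta/\alpha), & 0<\theta<\alpha A_j(\Delta_j),\\
\Delta_j, & \theta\ge\alpha A_j(\Delta_j).
\end{cases}
$$

This is where station $j$ would settle if the feedback were held at $\theta$. For $u\in[0,\Delta_j]$,

$$
u<g_j(\theta)\ \Rightarrow\ \alpha A_j(u)<\theta,
\qquad
u>g_j(\theta)\ \Rightarrow\ \alpha A_j(u)>\theta. \tag{2.4}
$$

Fix a nonempty compact set $K\subset\Omega$ of initial points. Its limit set is

$$
L=\bigcap_{T\ge0}\ \overline{\{f(t):\ f(0)\in K,\ t\ge T\}} .
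$$

This is a nonempty compact subset of $\bar\Omega$. It consists of the limits of convergent sequences $f^n(t_n)$, where the $f^n$ are trajectories starting in $K$ and $t_n\to\infty$. From now on, let

$$
\theta=\min_{x\in L}\phi(x).
$$

*Lemma 1:* Every $q\in L$ satisfies $q\ge g(\theta)$.

*Proof:* It suffices to show that $q_j\ge u$ whenever $0<u<g_j(\theta)$. By (2.4), there is a $\delta>0$ with $\alpha A_j(u)+\delta<\theta$. By compactness and the definition of $\theta$, there is a $T$ such that $\phi(f(t))\ge\alpha A_j(u)+\delta$ for all $t\ge T$ and all trajectories starting in $K$. After time $T$, therefore, $\dot f_j\ge\delta f_j^{\,r}$ at almost every time at which $f_j<u$. By (2.3), the values $f_j(T)$ have a common lower bound $m>0$. Hence

$$
f_j(t)\ge\min\{u,\ m+\delta m^r(t-T)\},\qquad t\ge T,
$$

and so $q_j\ge u$. ∎

*Lemma 2:* For each $p\in L$ there is a $q\in L$ such that $q_j>p_j$ for every $j$ with $\bar G_j(p)<0$.

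*Proof:* Choose $\delta,h>0$ so that, for all such $j$, we have $\bar G_j\le-\delta$ within distance $2Ch$ of $p$. Write $p=\lim f^n(t_n)$ as above. For large $n$, (2.3) keeps $f^n$ within that distance of $p$ during $[t_n-h,t_n]$. Since $v_j\le0$, it follows that

$$
f^n_j(t_n-h)\ge f^n_j(t_n)+\delta h
$$

for all such $j$. Take $q$ to be any limit point of the sequence $f^n(t_n-h)$. ∎

*Proof of Proposition 1:* Among the points of $L$ at which $\phi=\theta$, choose a point $p$ with the largest sum of coordinates. Then

$$
q\in L\ \text{ and }\ q\ge p\quad\Longrightarrow\quad q=p, \tag{2.5}
$$

because by C.1) such a $q$ also minimizes $\phi$ on $L$, and so cannot have a larger sum.

We claim that $p=g(\theta)$. Take $q$ from Lemma 2, and recall from Lemma 1 that $p\ge g(\theta)$.

- If $p_j>g_j(\theta)$, then $p_j>0$ and $\alpha A_j(p_j)>\theta=\phi(p)$. Thus $\bar G_j(p)<0$, and $q_j>p_j$.
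- If $p_j=g_j(\theta)$, then $q_j\ge p_j$ by Lemma 1.

Hence $q\ge p$, and (2.5) gives $q=p$. The first alternative therefore never occurs, which proves the claim.

Lemma 1 now says that every point of $L$ is at least $p$. By (2.5), $L=\{p\}$. In other words, the trajectories starting in $K$ converge uniformly to $p$.

If $\theta\le0$, then $p=g(\theta)=0$ and $\theta=\phi(0)>0$, a contradiction. So $\theta>0$ and $p\in\Omega$. The point $p$ does not depend on $K$, since the result just proved also applies to the union of two choices of $K$. Call it $f^*$. The identity $f^*=g(\phi(f^*))$ gives

$$
\bar G_j(f^*)\ge0,\quad\text{with equality if } f_j^*<\Delta_j. \tag{2.6}
$$

Thus $f^*$ is an equilibrium. There is no other in $\Omega$, since every trajectory converges to $f^*$.

Lyapunov stability follows from the uniform convergence in the usual way. Given $0<\rho<\min_j f_j^*$, take $K=\{x\in\bar\Omega:|x-f^*|\le\rho\}$, and let $\Lambda$ be a Lipschitz constant for $\bar G$ on $K$. Choose $T$ so that $|f(t)-f^*|<\rho$ whenever $f(0)\in K$ and $t\ge T$. By (2.2) and (2.6), both $(f-f^*)\cdot v$ and $(f-f^*)\cdot\bar G(f^*)$ are nonpositive. Hence, while $f$ is in $K$,

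$$
\frac12\frac{d}{dt}|f-f^*|^2\le(f-f^*)\cdot\bigl(\bar G(f)-\bar G(f^*)\bigr)\le\Lambda|f-f^*|^2
$$

almost everywhere. If $|f(0)-f^*|<\rho e^{-\Lambda T}$, this gives $|f(t)-f^*|<\rho$ up to time $T$, and the choice of $T$ gives it thereafter. ∎

The proof supplies neither an explicit Lyapunov function nor a rate of convergence. Like [7, Proposition 1], the result concerns the ODE rather than the underlying random recursion.

## III. EXAMPLES

The first example illustrates the weaker monotonicity condition, and the second the treatment of the upper boundary. Neither is needed for the proof.

*Example 1—Ternary Feedback:* Let the stations transmit independently with probabilities $x_j$. Let $Z$ be $0$, $1$, or $e$ according as the slot is idle, carries one packet, or contains a collision. The first strategy in [7, Section III] has $r=1$ and $\phi(x)=E[c(Z)]$. Suppose that $c(0)\ge c(1)\ge c(e)$ and $c(0)>0$. We can write

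$$
\phi(x)=c(e)+\bigl(c(1)-c(e)\bigr)P[Z\ne e]+\bigl(c(0)-c(1)\bigr)P[Z=0].
$$

Both probabilities are polynomials in $x$ that are nonincreasing on $[0,1]^N$, so C.1) holds. Proposition 1 therefore applies for all $\Delta_j\le1$ and all $A_j$ that satisfy C.2) and are locally Lipschitz on $(0,\Delta_j]$. Strict monotonicity of $\phi$ can fail here. If $N\ge3$ and $\Delta_1=\Delta_2=1$, then $\phi$ is constant on the face $x_1=x_2=1$.

*Example 2—An Active Constraint:* Let $N=2$, $r=\alpha=1$, and

$$
A_1(u)=A_2(u)=u,\qquad \phi(x)=1-x_1-x_2,\qquad (\Delta_1,\Delta_2)=(1/4,\,1).
$$

The point $f^*=(1/4,\,3/8)$ has $\phi(f^*)=3/8$ and satisfies (2.6). By Proposition 1, it is globally asymptotically stable.

The Lyapunov-like function used in [7] is

$$
V(x)=\max_jA_j(x_j)-\min_jA_j(x_j).
$$

Lemma 3 of that paper asserts that $V$ strictly decreases along a trajectory as long as $V>0$, some difference $\phi-\alpha A_j$ is nonnegative, and some such difference is nonpositive. At $f^*$ the two differences are $1/8$ and $0$, while $V(f^*)=1/8$. The constant trajectory at $f^*$ thus shows that the lemma needs amendment when a constraint is active. The theorem stated in [7] is nevertheless correct in full, since the proof in Section II covers this case with no separate argument.
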